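# Can Bayesian Meta Learning Cope with an Unknown Task Covariance, Provably?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In meta linear regression with a Gaussian task distribution, Konobeev, Kuzborskij and Szepesvári (2021) determined the optimal risk when the task covariance is known. The case of an unknown covariance, which contains representation learning, was left without a guarantee. We determine how many tasks are needed to approach the risk of an oracle that knows the task distribution. For arbitrary designs in dimension $d$, a polynomial-time learner is within a factor $1+\alpha$ of the oracle on all but an expected $\widetilde O(d^2/\alpha)$ tasks, and the order $d^2$ is necessary. For Gaussian designs we find the minimax relative excess risk up to logarithms. As the number of tasks $T$ grows, it can decay as $T^{-1}$, then as $T^{-1/2}$, and then as $T^{-1}$ again. No rank, eigengap or task diversity condition is used, and the signal-to-noise ratio enters only through logarithms. The analysis lifts the weight matrices of Bayesian MAML from means to second moments.

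## 1 INTRODUCTION

Meta learning uses earlier tasks to reduce the amount of data that a new task requires. In its Bayesian form, the earlier tasks serve to fit a prior, and adaptation is posterior inference (Grant et al., 2018). For linear regression with a Gaussian prior, this is well understood when only the prior mean has to be learned. Konobeev et al. (2021) proved that a weighted form of biased regularization is then optimal up to a constant factor, for every fixed design.

Their weights depend on the prior covariance. The covariance says in which directions tasks differ, so learning it amounts to learning a representation. For this case they proposed the EM algorithm, and observed in experiments that it approaches their lower bound as tasks accumulate. A proof faces two obstacles. The likelihood is not concave, and a small error along a strong direction of the prior can swamp the noise level. This leaves the following question.

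> *Can an efficient learner that does not know the task covariance match one that does, and after how many tasks?*

Our starting point is the analysis of Bayesian MAML (BaMAML) by Chen and Chen (2022). They write the Bayesian validation loss as a difference of two log marginal likelihoods. The learned mean then becomes a matrix-weighted average over tasks, and the weights govern its error. We carry this idea over to the whole prior and find that 1) the second moments of the labels are linear in the unknowns, with weights that are tensor squares of the weights for the mean; and 2) these weights can be learned along the way, because the variance added by a wrong weight is paid for by the progress of the update.

### 1.1 Related Works

**Learning the prior mean.** Denevi et al. (2018), Bai et al. (2021) and Chen and Chen (2022) learn a common mean under an isotropic regularizer. The upper bounds of Konobeev et al. (2021) allow a general covariance that is given to the learner.

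**Learning a representation or a covariance.** Tripuraneni et al. (2021), Thekumparampil et al. (2021) and Niu et al. (2024) recover a low-dimensional subspace, at rates that depend on the diversity of the tasks within it. Sun et al. (2021) and Jin et al. (2024) are closest to our setting. They estimate a general task covariance by the method of moments and use it to weight the regression on a new task. Their bounds concern random designs and depend on the scale or conditioning of the covariance. Ours are relative to the oracle risk, hold for every covariance, and come with matching lower bounds.

**Mixed models.** Our model is the random-effects model of Laird and Ware (1982). Efron and Morris (1972) treated the balanced case, in which every task is observed in all directions with equal precision. Anderson (1973) introduced scoring iterations for linear covariance models. Zwiernik et al. (2017) justified local likelihood search when there are many replicates of one design, whereas here no design need occur twice. If running time is ignored, a cumulative bound of order $d^2$ times a logarithm follows by mixing over a net of priors, as in Yang and Barron (1999). That net has size exponential in $d^2$.

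**Borrowed tools.** Algorithm 1 is a form of recursive Fisher scoring (Titterington, 1984). Its analysis uses the log-determinant potential of Hazan et al. (2007) and leverage-based damping, as in He et al. (2022). Algorithm 2 uses products of two independent estimates per task (Kong et al., 2020) and iterative subspace refinement (Thekumparampil et al., 2021). The view of the spectral tail as additional noise is from Bartlett et al. (2020).

### 1.2 Our Contributions

**C1)** For arbitrary designs, even adaptively chosen ones, we give a polynomial-time learner whose capped relative excess risks sum to $O(d^2)$ times one logarithm (Theorem 1).

**C2)** We show that the worst-case excess risk after $T\ge d^2$ tasks is at least of order $d^2/T$ (Theorem 2). With a known covariance it is at most $2d/T$.

**C3)** For Gaussian designs with a fixed train-validation split ratio, we determine the minimax rate in the dimension, the number of tasks, the task size and the number of shots, up to logarithms (Theorems 3 and 4).

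## 2 PROBLEM DEFINITION AND SOLUTIONS

We first fix the model, and then describe the weights for a known and for an unknown covariance.

### 2.1 Problem Setup

Task $\tau=1,2,\dots$ has a design $X_\tau\in\mathbb R^{N_\tau\times d}$, with $d\ge2$, and labels
$$
\mathbf y_\tau=X_\tau\theta_\tau+\sigma\eta_\tau,\qquad \theta_\tau\sim\mathcal N(\mu,\Sigma),\qquad \eta_\tau\sim\mathcal N(0,I).
$$
Let $\mathcal F_\tau$ be generated by the earlier tasks, the design $X_\tau$ and a split point $n_\tau<N_\tau$. We assume that $\theta_\tau$, $\eta_\tau$ and $\mathcal F_\tau$ are independent.

The first $n_\tau$ rows form the training set and the others form the validation set. The first validation example $(x,y)$ is the query. The learner sees $\mathcal F_\tau$ and the training labels, predicts $\hat y$, and then sees all labels of the task.

Its meta-test risk is $R_\tau=\mathbb E[(\hat y-y)^2\mid\mathcal F_\tau]$. The oracle knows $(\mu,\Sigma,\sigma^2)$ and predicts the posterior mean. Its risk $R_\tau^*\ge\sigma^2$ is a lower bound for every learner. We study the *relative excess risk*
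$$
\rho_\tau=R_\tau/R_\tau^*-1 .
$$

**Assumption 1 (Range).** $\sigma^2\ge1$ and $\sigma^2+\|\mu\|^2+\operatorname{tr}\Sigma\le\kappa$ for a known $\kappa$.

The first condition fixes the units. The parameters are otherwise unknown, and $\Sigma$ may be singular. For matrices, $\|\cdot\|$ is the operator norm, $A^+$ is the pseudoinverse, and $\operatorname{sym}A=(A+A^\top)/2$.

### 2.2 Weight Matrices

**Known covariance.** For a set of rows $X$, put
$$
K=X\Sigma X^\top+\sigma^2I,\qquad W=X^\top K^{-1}X .
$$
The BaMAML loss is
$$
-\log p(\mathbf y^{\rm val}\mid \mathbf y^{\rm trn})=-\log p(\mathbf y^{\rm all})+\log p(\mathbf y^{\rm trn}). \tag{1}
$$
Its Hessian in $\mu$ is $W^{\rm all}-W^{\rm trn}\succeq0$. For isotropic $\Sigma$ this is, up to normalization, the weight matrix of Chen and Chen (2022). It yields the following benchmark for a version of the estimator of Konobeev et al. (2021).

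**Proposition 1 (Known covariance).** *Suppose that the pairs $(X_\tau,n_\tau)$ are i.i.d. and that $(\Sigma,\sigma^2)$ is known. The posterior mean under the prior mean*
$$
\hat\mu=\Big(\sum_{t<\tau}W_t^{\rm all}\Big)^+\sum_{t<\tau}X_t^\top K_t^{-1}\mathbf y_t
$$
*satisfies $\mathbb E\min\{1,\rho_\tau\}\le2d/\tau$.*

**Unknown covariance.** Let $\Theta$ be the second-moment matrix of $(1,\theta_\tau)$, and put $\beta=(\Theta,\sigma^2)$. This parameter lies in a Euclidean space of dimension $p=(d+1)(d+2)/2+1$. Assumption 1 says that it belongs to the compact convex set
$$
\mathcal B=\{\Theta\succeq0,\ \Theta_{00}=1,\ \sigma^2\ge1,\ \sigma^2+\operatorname{tr}\Theta\le\kappa+1\}.
$$
With $\bar X_\tau=\operatorname{diag}(1,X_\tau)$, the second-moment matrix of $\bar{\mathbf y}_\tau=(1,\mathbf y_\tau)$ is
$$
M_\tau(\beta)=\bar X_\tau\Theta\bar X_\tau^\top+\sigma^2\operatorname{diag}(0,I),
$$
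which is linear in $\beta$. Given an estimate $\beta_\tau\in\mathcal B$, define
$$
\hat M_\tau=M_\tau(\beta_\tau),\qquad \Phi_\tau(\Delta)=\hat M_\tau^{-1/2}M_\tau(\Delta)\hat M_\tau^{-1/2},\qquad H_\tau=\Phi_\tau^*\Phi_\tau .
$$
The operator $H_\tau$ is the lifted weight. On the $\Theta$ coordinates it equals $\bar W_\tau\otimes\bar W_\tau$, where $\bar W_\tau=\bar X_\tau^\top\hat M_\tau^{-1}\bar X_\tau$.

> **Algorithm 1.** Start from any $\beta_1\in\mathcal B$ and $G_0=\kappa^{-2}I$. On task $\tau$, predict with the posterior under $\beta_\tau$. Then compute
> $$g_\tau=\Phi_\tau^*\big(\hat M_\tau^{-1/2}\bar{\mathbf y}_\tau\bar{\mathbf y}_\tau^\top\hat M_\tau^{-1/2}-I\big),\qquad \ell_\tau=\operatorname{tr}(G_{\tau-1}^{-1}H_\tau),$$
> $$w_\tau=\min\{1,1/(10\ell_\tau)\},\qquad G_\tau=G_{\tau-1}+w_\tau H_\tau .$$
> Let $\beta_{\tau+1}$ be the projection of $\beta_\tau+w_\tau G_\tau^{-1}g_\tau$ onto $\mathcal B$ in the norm $\|\cdot\|_{G_\tau}$.

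The vector $g_\tau$ is twice the gradient of the log marginal likelihood. Each step consists of linear algebra and one convex quadratic program with a semidefinite constraint.

## 3 META-TEST RISK ANALYSIS

Identity (1) converts an error in the lifted parameter into a prediction error. Let ${\rm KL}^{\rm all}_\tau$ and ${\rm KL}^{\rm trn}_\tau$ be the expected excess negative log marginal likelihoods of $\beta_\tau$ over $\beta$, given $\mathcal F_\tau$. Let ${\rm KL}^{\rm val}_\tau$ be the corresponding excess of the loss (1).

> **Proposition 2 (Risk decomposition).** *Let $\beta_\tau\in\mathcal B$ be $\mathcal F_\tau$-measurable and $E_\tau=\Phi_\tau(\beta-\beta_\tau)$. For every split, prediction under $\beta_\tau$ satisfies*
> $$\tfrac12\log(1+\rho_\tau)\le {\rm KL}^{\rm val}_\tau={\rm KL}^{\rm all}_\tau-{\rm KL}^{\rm trn}_\tau\le\tfrac12\big[\operatorname{tr}E_\tau-\log\det(I+E_\tau)\big].$$

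The weighted error $\|E_\tau\|_F=\|\beta-\beta_\tau\|_{H_\tau}$ therefore controls all splits of a task at once.

### 3.1 Statistical Error for Arbitrary Designs

**Assumption 2 (Bounded designs).** $N_\tau\le B$ and $\|X_\tau\|^2\le B$ for all $\tau$.

The designs may be rank deficient, and they may depend on all earlier data.

**Theorem 1 (Upper bound for arbitrary designs).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$
\mathbb E\sum_{\tau=1}^T\min\{1,\rho_\tau\}\le50\Lambda,\qquad \Lambda=p\log(1+32TB^4\kappa^4).
$$
*The same bound holds with ${\rm KL}^{\rm val}_\tau$ in place of $\rho_\tau$.*

For $\alpha\le1$, the expected number of tasks with $R_\tau>(1+\alpha)R^*_\tau$ is thus at most $50\Lambda/\alpha$. For i.i.d. designs, an iterate chosen uniformly at random has $\mathbb E\min\{1,\rho\}\le50\Lambda/T$ on a new task. Section 4 shows that the cap at one cannot be removed.

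**Theorem 2 (Lower bound for arbitrary designs).** *Let $\kappa\ge d+1$ and $B\ge d$. There are an i.i.d. design satisfying Assumption 2, a distribution of $\beta$ on $\mathcal B$, and a universal $c>0$ such that every learner has*
$$
\mathbb E\min\{1,\rho_\tau\}\ge\frac{c\,d^2}{d^2+\tau}\qquad\text{for all }\tau .
$$

Summing over $\tau$ gives the order $d^2\log(1+T/d^2)$. Theorem 1 is therefore optimal up to a constant when $T\ge d^3$ and $B,\kappa$ are polynomial in $T$. Compared with Proposition 1, an unknown covariance costs a factor of order $d$.

### 3.2 Sharp Statistical Error for Gaussian Designs

The designs in Theorem 2 reveal little per task. Generic designs reveal much more, and a different rate emerges.

**Assumption 3 (Gaussian designs).** Every task has $N$ rows, drawn i.i.d. from $\mathcal N(0,I_d)$ independently of the past, and $n$ training examples. For a fixed $s\in(0,1)$, we have $1\le n\le\min\{d,sN\}$ and $N\ge36/(1-s)$.

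Put $L=\log(2dT\kappa)$ and
$$
\varepsilon_1=\frac nT\Big(1+\frac dN\Big),\qquad
\varepsilon=\varepsilon_1+\frac nN\min\Big\{\sqrt{\frac dT},\ \frac{d^2}{NT}\Big\}. \tag{2}
$$

**Theorem 3 (Upper bound for Gaussian designs).** *Under Assumptions 1 and 3, there is $C=C(s)$ with the following property. If $T\ge CL^Cn(1+d/N)$, the polynomial-time Algorithm 2 satisfies*
$$
\mathbb E\rho_{T+1}\le CL^C\varepsilon .
$$

Algorithm 2 is stated in Appendix C.1. On each task it takes a posterior mean, followed by one gradient step on held-out rows. The result is an unbiased estimate of $\theta_\tau$ whose variance is proportional to the current risk. A better prior thus yields better estimates, which yield a better prior.

**Theorem 4 (Lower bound for Gaussian designs).** *Under Assumption 3, with $\kappa\ge3$, every learner has*
$$
\sup_{\beta\in\mathcal B}\mathbb E\rho_{T+1}\ge c\min\{1,\varepsilon\}
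$$
*for a universal $c>0$. This holds even if $\mu=0$ and $\sigma=1$ are known.*

Solving these bounds for $T$ answers the question of the introduction.

**Corollary 1 (Task complexity).** *Let $\alpha$ be below a small universal constant, with $\kappa$ and $B$ as in the lower bounds. Up to logarithms, $d^2/\alpha$ tasks are necessary and sufficient for $\mathbb E\min\{1,\rho\}\le\alpha$ under the worst i.i.d. design. Under Assumption 3, the number needed for $\mathbb E\rho\le\alpha$ is, up to logarithms,*
$$
\frac n\alpha\Big(1+\frac dN\Big)+\min\Big\{\frac{n^2d}{N^2\alpha^2},\ \frac{nd^2}{N^2\alpha}\Big\}.
$$

## 4 EXAMPLES

The examples below are analytic. We report no simulations.

**Three regimes.** For $N\ge d$, the rate (2) is of order $n/T$. For $N\le d$ it behaves as follows. The last column describes the hard instances in the proof of Theorem 4.

| Number of tasks | Order of $\varepsilon$ | Latent factors in the hard instance |
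|---|---|---|
| $nd/N\le T\le d$ | $nd/(NT)$ | about $n$ |
| $d\le T\le d^3/N^2$ | $(n/N)\sqrt{d/T}$ | about $N\sqrt{T/d}$ |
| $T\ge d^3/N^2$ | $nd^2/(N^2T)$ | about $d$ |

With $n=N/2$, about $d$ tasks suffice to come within a constant factor of the oracle, although the prior has about $d^2$ parameters.

**A rare design.** Let $\Sigma=0$, $\sigma=1$ and $\mu=\pm\sqrt{\kappa-1}\,e_1$, with a random sign. Each task consists of the query alone, which is $e_1$ with probability $1/(2T)$ and zero otherwise. With probability at least $1/(4T)$, task $T+1$ is the first with a nonzero query. Every learner therefore has $\mathbb E\rho_{T+1}\ge(\kappa-1)/(4T)$. So for arbitrary designs, a bound that is logarithmic in $\kappa$ requires the cap.

## 5 CONCLUSIONS

An unknown task covariance can be learned in polynomial time well enough to match the oracle, without any structural condition on it. The price is of order $d^2$ tasks for the worst designs, and is given by (2) for Gaussian designs.

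Three questions remain. Theorems 3 and 4 match only up to logarithms. Theorem 3 does not cover split ratios tending to one, or $n>d$. Finally, our guarantees concern Algorithms 1 and 2, and we do not know whether EM shares them.

---

# Supplementary Material

Appendix A proves the two propositions. Appendix B treats arbitrary designs, and Appendix C treats Gaussian designs.

## A Weight matrices and risk decomposition

### A.1 Proof of Proposition 1

Let $b$ be the oracle's vector of coefficients on the training labels, and let $u=x-X^{{\rm trn}\top}b$. By block inversion, appending the query to the training rows increases $W$ by $uu^\top/R^*_\tau$. Further rows only increase $W$, so $uu^\top/R^*_\tau\preceq W^{\rm all}_\tau$.

Put $G=\sum_{t<\tau}W^{\rm all}_t$. For $W\succeq0$, the function
$$
h(W)=\operatorname{tr}[(G+W)^+W]=\lim_{\gamma\downarrow0}\Big(d-\operatorname{tr}\big[(G+\gamma I+W)^{-1}(G+\gamma I)\big]\Big)
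$$
is increasing in $W$.

The learner's prediction differs from the oracle's by $u^\top(\hat\mu-\mu)$. If $u\in\operatorname{range}G$, this gives $\rho_\tau$ the mean $\bar\rho=u^\top G^+u/R^*_\tau$ given the designs, and $h(uu^\top/R^*_\tau)=\bar\rho/(1+\bar\rho)$. Otherwise $h(uu^\top/R^*_\tau)=1$. In both cases, Jensen's inequality gives
$$
\mathbb E\min\{1,\rho_\tau\}\le2\,\mathbb E\,h(W_\tau^{\rm all}).
$$
By exchangeability of the $\tau$ designs, the right side is at most $2d/\tau$. ∎

### A.2 Proof of Proposition 2

The equality is (1), and ${\rm KL}^{\rm trn}_\tau\ge0$. Let $(m,K)$ and $(\hat m,\hat K)$ be the mean and covariance of all labels under $\beta$ and $\beta_\tau$. Block inversion gives $\det M_\tau(\beta)=\det K$, likewise for $\beta_\tau$, and
$$
\operatorname{tr}\big(\hat M_\tau^{-1}M_\tau(\beta)\big)=1+\operatorname{tr}(\hat K^{-1}K)+\|m-\hat m\|^2_{\hat K^{-1}} .
$$
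The formula for the divergence of two Gaussians now reads
$$
{\rm KL}^{\rm all}_\tau=\tfrac12[\operatorname{tr}E_\tau-\log\det(I+E_\tau)].
$$

By the chain rule, ${\rm KL}^{\rm val}_\tau$ is at least the expected divergence of the predictive laws of the query alone. If $\hat v$ is the learner's predictive variance, that divergence equals
$$
\tfrac12\big[\log(\hat v/R^*_\tau)+R_\tau/\hat v-1\big].
$$
Its minimum over $\hat v$ is $\frac12\log(R_\tau/R^*_\tau)$. ∎

## B Statistical error for arbitrary designs

### B.1 Proof of Theorem 1

**Step 1: total leverage.** Let $\hat m=X_\tau\hat\mu$ and $\hat K\succeq I$ be the mean and covariance under $\beta_\tau$. Then
$$
\hat M_\tau=U\operatorname{diag}(1,\hat K)\,U^\top,\qquad U=\begin{pmatrix}1&0\\ \hat m&I\end{pmatrix},
$$
so $\|\hat M_\tau^{-1}\|\le(1+\|\hat m\|)^2\le4B\kappa$. Also $\|M_\tau(\Delta)\|_F\le\sqrt2B\|\Delta\|$. Hence $\|H_\tau\|\le32B^4\kappa^2$, and $\log\det G_T-\log\det G_0\le\Lambda$.

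The eigenvalues of $w_\tau G_{\tau-1}^{-1}H_\tau$ are nonnegative and sum to $w_\tau\ell_\tau\le0.1$. Since $x\le1.1\log(1+x)$ on $[0,0.1]$,
$$
\sum_{\tau\le T}w_\tau\ell_\tau\le1.1\Lambda,\qquad \#\{\tau\le T:w_\tau<1\}\le11\Lambda . \tag{3}
$$

**Step 2: moments of the gradient.** Condition on $\mathcal F_\tau$. Write $\Delta_\tau=\beta-\beta_\tau$, $e_\tau=\|E_\tau\|_F$ and $\tilde y=\hat M_\tau^{-1/2}\bar{\mathbf y}_\tau$. Then $\mathbb E\tilde y\tilde y^\top=I+E_\tau$, so $\mathbb E\langle g_\tau,\Delta_\tau\rangle=e_\tau^2$.

The vector $\tilde y$ is Gaussian, possibly degenerate. Let $m$ and $C$ be its mean and covariance. For symmetric $A$,
$$
\operatorname{Var}(\tilde y^\top A\tilde y)=2\operatorname{tr}(ACAC)+4m^\top ACAm\le2\operatorname{tr}\big[(A(C+mm^\top))^2\big]\le4(1+e_\tau^2)\|A\|_F^2 .
$$
Let $A_j$ be the images of an orthonormal basis under $\Phi_\tau G_{\tau-1}^{-1/2}$, so that $\sum_j\|A_j\|_F^2=\ell_\tau$. Adding squared means and variances,
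$$
\mathbb E\|g_\tau\|^2_{G_{\tau-1}^{-1}}=\sum_j\mathbb E\langle A_j,\tilde y\tilde y^\top-I\rangle^2\le(4+5e_\tau^2)\,\ell_\tau . \tag{4}
$$
The term $5e_\tau^2\ell_\tau$ is the cost of working at a wrong prior.

**Step 3: drift.** Let $\Psi_\tau=\|\Delta_{\tau+1}\|^2_{G_\tau}$. The squared diameter of $\mathcal B$ is at most $3\kappa^2$, so $\Psi_0\le3$. Projection does not increase the distance to $\beta$. Therefore
$$
\Psi_\tau\le\Psi_{\tau-1}+w_\tau e_\tau^2-2w_\tau\langle g_\tau,\Delta_\tau\rangle+w_\tau^2\|g_\tau\|^2_{G_\tau^{-1}} .
$$
Using $G_\tau\succeq G_{\tau-1}$, (4) and $5w_\tau\ell_\tau\le1/2$,
$$
\mathbb E[\Psi_\tau\mid\mathcal F_\tau]\le\Psi_{\tau-1}-\tfrac12w_\tau e_\tau^2+4w_\tau\ell_\tau .
$$
Summing and applying (3) gives $\mathbb E\sum_\tau w_\tau e_\tau^2\le6+8.8\Lambda$.

**Step 4: risk.** Suppose $e_\tau\le1/2$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, Proposition 2 gives ${\rm KL}^{\rm val}_\tau\le e_\tau^2/2$ and $\rho_\tau\le2e_\tau^2$. Hence both capped losses are at most $4e_\tau^2$, whatever the value of $e_\tau$.

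Charge one unit to each task with $w_\tau<1$. The expected total is then at most $11\Lambda+4(6+8.8\Lambda)\le50\Lambda$, because $\Lambda\ge13$. ∎

Exact projections are not needed. A feasible point that raises $\Psi_\tau$ by at most $1/T$ changes the bound by a constant. Accuracy $1/\operatorname{poly}(T,B,\kappa)$ suffices for this, and is attainable in polynomial time.

### B.2 Proof of Theorem 2

Let $\pi_h$ be the density $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$. Its Fisher information is $\pi^2/h^2$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes squared error for a scalar parameter is at least the reciprocal of the prior information plus the expected information of the data.

Put $r=\lfloor d/2\rfloor$, $d_2=d-r$ and $h^2=1/(2r)$. Draw the entries of $A\in\mathbb R^{d_2\times r}$ independently from $\pi_h$. Take $\sigma=1$ and $\theta=(g,Ag)$ with $g\sim\mathcal N(0,I_r)$.

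The training rows are the first $r$ coordinate vectors. The query is coordinate vector $r+j$, with $j$ uniform on $\{1,\dots,d_2\}$, and there are no other rows. Assumptions 1 and 2 hold.

The training labels have law $\mathcal N(0,2I_r)$ for every $A$. Given them, the query label has mean $A_j^\top\mathbf y^{\rm trn}/2$ and variance $1+\|A_j\|^2/2\le5/4$, where $A_j$ is row $j$.

The vector $\hat A_j=\mathbb E[\hat y\,\mathbf y^{\rm trn}\mid\mathcal F_\tau]$ is thus a function of $j$ and the earlier tasks only. Projecting $\hat y$ onto linear functions of $\mathbf y^{\rm trn}$ gives $\rho_\tau\ge\frac25\|\hat A_j-A_j\|^2$. Clip the entries of $\hat A_j$ to $[-h,h]$. The right side does not increase and becomes at most $4/5$, so it also bounds $\min\{1,\rho_\tau\}$ from below.

One task carries information at most $(\frac12+\frac12h^2)/d_2\le1/d_2$ about an entry of $A$. Applying van Trees to each entry, with the other entries given,
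$$
\mathbb E\min\{1,\rho_\tau\}\ge\frac25\cdot\frac{r}{2\pi^2r+\tau/d_2}\ge\frac{c\,d^2}{d^2+\tau}. \qquad ∎
$$

## C Statistical error for Gaussian designs

In C.1–C.3, $\lesssim$ hides constants depending only on $s$, and $\lessapprox$ also hides fixed powers of $L$. "With high probability" means with probability at least $1-O(e^{-10L})$. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order, and are zero for $j>d$.

### C.1 The algorithm

Define
$$
a=\max\{4,\lceil(1-s)n/8\rceil\},\quad k=n+1+a,\quad m=\min\{d,k+a\},\quad q=\lfloor(N-m)/3\rfloor .
$$
Assumption 3 gives $N-m\ge(1-s)N/2$. Hence $q\ge4$ and $q\gtrsim N$. Also $m,k\lesssim n\lesssim a$.

Let $V\in\mathbb R^{d\times m}$ have orthonormal columns, and put $P=VV^\top$ and $Q=I-P$. A batch of tasks is processed as follows. From each task take disjoint blocks $(X_0,\mathbf y_0)$, $(X_1,\mathbf y_1)$, $(X_2,\mathbf y_2)$ of sizes $m+q$, $q$, $q$. Discard the task if $\|(X_0V)^+\|>6\sqrt{m+q}/(q+1)$. Otherwise compute
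$$
\hat\theta=V(X_0V)^+\mathbf y_0,\qquad z=\hat\theta+\tfrac1qX_1^\top(\mathbf y_1-X_1\hat\theta),\qquad z'=\hat\theta+\tfrac1qX_2^\top(\mathbf y_2-X_2\hat\theta).
$$
Here $\hat\theta$ is the posterior mean under a flat prior on the range of $V$. Averaging over the retained tasks, put
$$
\hat S=\operatorname{avg}\,\operatorname{sym}(zz'^\top),\qquad \hat\mu=\operatorname{avg}\,\tfrac12(z+z'),\qquad \hat t=\operatorname{avg}\,\tfrac1q\|\mathbf y_0-X_0\hat\theta\|^2 .
$$

> **Algorithm 2.** Let $J=\lceil\log_2((n+1)\kappa)\rceil$ and $\delta=C_0L^{C_0}\sqrt\varepsilon$, where $C_0=C_0(s)$ is large. Form $J+1$ batches of $\lfloor T/(J+1)\rfloor$ tasks.
>
> 1. Start from any $V$. After each of the first $J$ batches, replace $V$ by the top $m$ eigenvectors of $\hat S$.
> 2. On the last batch, put $\hat\Sigma=\hat S-\hat\mu\hat\mu^\top$, $\hat\nu=\hat t+n\|Q\hat SQ\|$ and $\hat\Gamma=Q\hat\Sigma Q$. Let $\tilde\Gamma$ be the Frobenius projection of $\hat\Gamma$ onto $\{\Gamma\succeq0:\operatorname{tr}\Gamma\le2\hat\nu\}$. Set
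> $$\tilde\Sigma=\hat\Sigma-\hat\Gamma+\tilde\Gamma,\qquad \tilde\sigma^2=\hat t-\|Q\hat\mu\|^2-\operatorname{tr}\tilde\Gamma .$$
> 3. On the new task, let $Z\in\mathbb R^{(n+1)\times d}$ consist of the training rows followed by the query. Put $K^\sharp=Z\tilde\Sigma Z^\top+(\tilde\sigma^2+2\delta\hat\nu)I$. Let $\hat v=(-\hat b,1)$ minimize $v^\top K^\sharp v$ subject to $v_{n+1}=1$. Predict $x^\top\hat\mu+\hat b^\top(\mathbf y^{\rm trn}-X^{\rm trn}\hat\mu)$, clipped to $[-\kappa\sqrt T,\kappa\sqrt T]$.
>
> If a batch retains no task, or $K^\sharp$ is not positive definite, predict zero.

### C.2 Supporting lemmas

**Lemma 1 (Prediction with a wrong covariance).** *Let $K\succ0$ and $c_1K\preceq K^\sharp\preceq c_2K$ with $c_1>0$. Let $\hat v$ minimize $v^\top K^\sharp v$ subject to $v_{n+1}=1$. Then*
$$
\hat v^\top K\hat v\le\frac{(c_1+c_2)^2}{4c_1c_2}\min_{v_{n+1}=1}v^\top Kv .
$$

*Proof.* Let $A=(K^\sharp)^{-1/2}K(K^\sharp)^{-1/2}$, and let $u$ be the last column of $(K^\sharp)^{-1/2}$, normalized. The ratio of the two quadratic forms is $(u^\top Au)(u^\top A^{-1}u)$. The claim is then the Kantorovich inequality. ∎

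Say that a random vector $\xi$ has *scale* $A\succeq0$ if $\|w^\top\xi\|_{L_r}\lesssim r^2(w^\top Aw)^{1/2}$ for all $w$ and all $r\ge2$.

**Lemma 2 (Sample cross moments).** *Let $\xi,\xi'$ have dimensions at most $d$ and scales $A,A'$. They may be dependent. Let $Y$ be the average of $T_0$ independent copies of $\xi\xi'^\top-\mathbb E\xi\xi'^\top$, where $T/L\lesssim T_0\le T$. With high probability,*
$$
\|Y\|\lessapprox\sqrt{\frac{\|A\|\operatorname{tr}A'+\|A'\|\operatorname{tr}A}{T}}+\frac{\sqrt{\operatorname{tr}A\operatorname{tr}A'}}{T},\qquad \|Y\|_F^2\lessapprox\frac{\operatorname{tr}A\operatorname{tr}A'}{T}.
$$

*Proof.* Minkowski's inequality gives $\big\|\|\xi\|\big\|_{L_r}\lesssim r^2\sqrt{\operatorname{tr}A}$. Cauchy–Schwarz then gives $\big\|\mathbb E[\|\xi'\|^2\xi\xi^\top]\big\|\lesssim\|A\|\operatorname{tr}A'$. The same holds with the roles exchanged.

We use the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1, after symmetrization and dilation). For independent centered matrices $Y_i$ with dimensions at most $d$, and $r\ge2\log(2d)$,
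$$
\Big\|\,\big\|\textstyle\sum_iY_i\big\|\,\Big\|_{L_r}\lesssim\sqrt r\,\max\Big\{\big\|\textstyle\sum_i\mathbb EY_iY_i^\top\big\|,\ \big\|\sum_i\mathbb EY_i^\top Y_i\big\|\Big\}^{1/2}+r\,\big\|\max_i\|Y_i\|\big\|_{L_r}.
$$
For the Frobenius norm, symmetrization and the Kahane–Khintchine inequality give
$$
\big\|\|Y\|_F\big\|_{L_r}\lesssim\sqrt{r/T_0}\;\big\|\|\xi\|\|\xi'\|\big\|_{L_r}.
$$
Take $r=10L$, so that $T_0^{1/r}\le e$, and apply Markov's inequality. ∎

**Lemma 3 (Gaussian matrices).** *Let $Z$ be a standard Gaussian $(n+1)\times d$ matrix.*

*(a) For a fixed symmetric $F$ and a fixed $Y$, with high probability,*
$$
\|ZFZ^\top-(\operatorname{tr}F)I\|\lessapprox\sqrt n\|F\|_F+n\|F\|,\qquad \|YZ^\top\|^2\lessapprox\|Y\|_F^2+n\|Y\|^2 .
$$

*(b) If $G$ is a standard Gaussian $i\times(i+j)$ matrix, with $i\ge2$ and $j\ge4$, then for $t\ge1$,*
$$
\mathbb P\big(\|G^+\|\ge te\sqrt{i+j}/(j+1)\big)\le t^{-(j+1)} .
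$$

*(c) Let $\nu=\sigma^2+\sum_{j\ge k}\lambda_j(\Sigma)$ and $K=Z\Sigma Z^\top+\sigma^2I$. Then $\mathbb E(\nu/\lambda_{\min}(K))^2\lesssim1$.*

*Proof.* For (a), note that $Z^\top v$ is standard Gaussian for each unit vector $v$. Apply the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) on a $1/4$-net of size $9^{n+1}$. This bounds the norm by a constant times $\sqrt{n+L}\|F\|_F+(n+L)\|F\|$. The second claim follows by taking $F=Y^\top Y$.

Part (b) is Proposition 10.4 of Halko et al. (2011).

For (c), put $h=(\nu-\sigma^2)/k$. We may assume $h>0$. We claim that $\sum_j\min\{\lambda_j(\Sigma),h\}\ge kh$. If $\lambda_k(\Sigma)\ge h$, the first $k$ terms suffice. Otherwise the terms with $j\ge k$ suffice.

So there are numbers $0\le\lambda_j'\le\min\{\lambda_j(\Sigma),h\}$ with sum $kh$. The vector $\lambda'$ is a convex combination of vectors $h\mathbf 1_I$ with $|I|=k$.

Write $Z\Sigma Z^\top=\sum_j\lambda_j(\Sigma)g_jg_j^\top$ with independent standard Gaussian vectors $g_j$. The map $\lambda'\mapsto\lambda_{\min}(\sum_j\lambda_j'g_jg_j^\top)^{-2}$ is convex and decreasing. With $G$ of size $(n+1)\times k$, part (b) now gives
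$$
\mathbb E\Big(\frac{kh}{\lambda_{\min}(Z\Sigma Z^\top)}\Big)^2\le k^2\,\mathbb E\|G^+\|^4\le\frac{5e^4k^4}{(a+1)^4}\lesssim1 .
$$
Finally, $\sigma^2\le\lambda_{\min}(K)$. ∎

### C.3 Proof of Theorem 3

Since $\varepsilon\le\varepsilon_1+\sqrt{\varepsilon_1}$, taking $C$ large makes $\varepsilon$ smaller than any prescribed constant times a fixed negative power of $L$. In particular $\delta\le1/2$.

Put $S=\Sigma+\mu\mu^\top$. For a given $V$, define
$$
t_V=\sigma^2+\operatorname{tr}(QS),\qquad \nu_V=t_V+n\|QSQ\|,\qquad \lambda=\nu_V/n .
$$

**Step 1: one batch.** Condition on the earlier batches, so that $V$ is fixed. Whether a task is retained depends only on $X_0V$. By Lemma 3(b) it is retained with probability at least $1/2$. With high probability, $T_0\gtrsim T/L$ tasks are retained. Given this set, they are i.i.d., and their parameters still have law $\mathcal N(\mu,\Sigma)$.

Let $s_0^2=\sigma^2+\|Q\theta\|^2$, so that $\|s_0\|_{L_r}\lesssim\sqrt{r\nu_V}$. We have
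$$
u:=\theta-\hat\theta=Q\theta-V(X_0V)^+(X_0Q\theta+\sigma\eta_0).
$$
Given $(\theta,X_0V)$, the vector $X_0Q\theta+\sigma\eta_0$ has law $\mathcal N(0,s_0^2I)$. On retained tasks $\|(X_0V)^+\|_F\lesssim1$. Hence $\big\|\sigma+\|u\|\big\|_{L_r}\lesssim r\sqrt{\nu_V}$.

Put $\xi=z-\theta$ and $\xi'=z'-\theta$. Given $(\theta,\hat\theta)$, these vectors are independent and centered. Moreover, $w^\top\xi$ is the average of $q$ independent centered variables
$$
(w^\top x_i)(x_i^\top u+\sigma\eta_i)-w^\top u,
$$
which are subexponential with parameter $O(\|w\|(\sigma+\|u\|))$. By Bernstein's inequality, $\xi$ and $\xi'$ have scale $(\nu_V/N)I$.

For $c\in\{0,\mu\}$, let $\vartheta=\theta-c$ and $S_c=\mathbb E\vartheta\vartheta^\top\preceq S$. Then $\vartheta$ has scale $S_c$, and
$$
\operatorname{avg}\,\operatorname{sym}\big((z-c)(z'-c)^\top\big)=S_c+E_1+E_2,
$$
$$
E_1=\operatorname{avg}\big[\vartheta\vartheta^\top-S_c+\operatorname{sym}(\vartheta(\xi+\xi')^\top)\big],\qquad E_2=\operatorname{avg}\,\operatorname{sym}(\xi\xi'^\top).
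$$

Let $A_c=S_c+\lambda I$. Since $\sum_{j>m}\lambda_j(S_c)\le\operatorname{tr}(QS)\le n\lambda$, we have $\operatorname{tr}(A_c^{-1}S_c)\le m+n$. After multiplication by $A_c^{-1/2}$, each of $\vartheta,\xi,\xi'$ therefore has a scale of norm at most one and trace $\lesssim n+nd/N=T\varepsilon_1$. Lemma 2 gives, with high probability,
$$
\|A_c^{-1/2}(E_1+E_2)A_c^{-1/2}\|\lessapprox\sqrt{\varepsilon_1}. \tag{5}
$$
Applied to $Q\vartheta$, $\xi$ and $\xi'$, it also gives
$$
\|QE_1Q\|_F^2\lessapprox\frac{\nu_V^2\varepsilon_1}n,\qquad \|E_2\|\lessapprox\frac{\nu_V}N\Big(\sqrt{\frac dT}+\frac dT\Big),\qquad \|E_2\|_F^2\lessapprox\frac{\nu_V^2d^2}{N^2T}. \tag{6}
$$

Each summand of $\hat t$ is distributed as $s_0^2\chi_q^2/q$, with independent factors, and has mean $t_V$. Put $\Delta=\hat\mu-\mu$. Lemma 2, with the constant $1$ as second vector, gives
$$
|\hat t-t_V|\lessapprox\nu_V\sqrt{\varepsilon_1},\qquad \|A_\mu^{-1/2}\Delta\|^2\lessapprox\varepsilon_1 . \tag{7}
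$$

**Step 2: the subspace improves.** By (5) with $c=0$, we have $\pm(\hat S-S)\preceq\zeta(S+\lambda I)$, where $\zeta\lessapprox\sqrt{\varepsilon_1}$ and $\zeta\le1/2$. Let $V'$ be the updated matrix, with complementary projection $Q'$. A unit vector $w$ in the range of $Q'$ satisfies $w^\top\hat Sw\le\lambda_{m+1}(\hat S)$. Hence
$$
\|Q'SQ'\|\le3\lambda_{m+1}(S)+4\zeta\lambda .
$$
Let $\nu$ be as in Lemma 3(c). Interlacing gives $\sum_{j>k}\lambda_j(S)\le\nu-\sigma^2$, and so $\lambda_{m+1}(S)\le\nu/(a+1)$. Since $\lambda_j(Q'SQ')\le\lambda_j(S)$,
$$
\nu_{V'}\le\nu+(k+n)\|Q'SQ'\|\le C_1\nu+C_1\zeta\nu_V\le C_1\nu+\tfrac12\nu_V
$$
for a constant $C_1=C_1(s)$. Initially $\nu_V\le(n+1)\kappa$, and $\nu\ge1$. After $J$ batches, therefore,
$$
\nu_V\lesssim\nu . \tag{8}
$$

**Step 3: the last batch.** From now on take $c=\mu$ and $A=\Sigma+\lambda I$. Note that $\|QAQ\|\le2\lambda$. Expanding $\hat\Sigma$ gives
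$$
E:=\hat\Sigma-\Sigma=E_1+E_2-\Delta\Delta^\top .
$$
By (5), for both values of $c$, and by (7),
$$
\|A^{-1/2}EA^{-1/2}\|\lessapprox\sqrt{\varepsilon_1},\qquad \|Q\Delta\|^2\lessapprox\lambda\varepsilon_1,\qquad \tfrac12\nu_V\le\hat\nu\le2\nu_V . \tag{9}
$$
The matrix $\Gamma=Q\Sigma Q$ is thus feasible for the projection. The error $F=\tilde\Gamma-\Gamma$ has nuclear norm at most $5\nu_V$ and satisfies $\|F\|_F^2\le\langle F,QEQ\rangle$. Bound the contribution of $E_2$ by the smaller of $5\nu_V\|E_2\|$ and $\|F\|_F\|E_2\|_F$. Then (6) and (9) give
$$
\|F\|_F^2\lessapprox\nu_V^2\,\varepsilon/n . \tag{10}
$$

The projection replaces each eigenvalue $x$ of $\hat\Gamma$ by $(x-h)_+$, for the least $h\ge0$ that meets the trace constraint. By Weyl's inequality, $h\le\|QEQ\|$ and $x\ge-\|QEQ\|$. Hence
$$
\|F\|\le2\|QEQ\|\lessapprox\lambda\sqrt{\varepsilon_1}. \tag{11}
$$
Finally, $t_V=\sigma^2+\operatorname{tr}\Gamma+\|Q\mu\|^2$ and $\|Q\mu\|^2\le\nu_V$. So (7) and (9) give
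$$
|\tilde\sigma^2-\sigma^2+\operatorname{tr}F|\lessapprox\nu_V\sqrt{\varepsilon_1}. \tag{12}
$$

**Step 4: the new design.** Let $K=Z\Sigma Z^\top+\sigma^2I$ and $\tilde K=Z\tilde\Sigma Z^\top+\tilde\sigma^2I$. Then
$$
\tilde K-K=Z(E-QEQ)Z^\top+\big(ZFZ^\top-(\operatorname{tr}F)I\big)+(\tilde\sigma^2-\sigma^2+\operatorname{tr}F)I .
$$
The matrix $Z$ is independent of the batches, so Lemma 3(a) applies. By (10)–(12), the last two terms have norm $\lessapprox\nu_V\sqrt\varepsilon$.

For $v\in\mathbb R^{n+1}$, put $u=Z^\top v$ and $|v|_*^2=v^\top(K+\nu_VI)v$. Lemma 3(a) gives $\|Z\Gamma Z^\top\|+\lambda\|ZV\|^2\lessapprox\nu_V$. Thus, for all $v$,
$$
\|A^{1/2}Pu\|^2\le2u^\top\Sigma u+2u^\top\Gamma u+\lambda\|Pu\|^2\lessapprox|v|_*^2 . \tag{13}
$$

Let $\Pi$ project onto the range of $A^{1/2}V$, and put $Y=\Pi A^{-1/2}EQ$. This matrix has rank at most $m$, and $\|Y\|\lessapprox\sqrt{\lambda\varepsilon_1}$ by (9). Hence $\|YZ^\top\|\lessapprox\sqrt{\nu_V\varepsilon_1}$. Now
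$$
u^\top(E-QEQ)u=(Pu)^\top E\,Pu+2\langle A^{1/2}Pu,\ YZ^\top v\rangle .
$$
By (9) and (13), its absolute value is $\lessapprox\sqrt{\varepsilon_1}\,|v|_*^2$. In the same way,
$$
|v^\top Z\Delta|\le\|A^{1/2}Pu\|\,\|A^{-1/2}\Delta\|+\|v\|\,\|ZQ\Delta\|\lessapprox\sqrt{\varepsilon_1}\,|v|_* .
$$
None of these estimates involves $\delta$. Choosing $C_0$ large, we obtain
$$
\pm(\tilde K-K)\preceq\delta(K+\nu_VI),\qquad (v^\top Z\Delta)^2\le\delta^2|v|_*^2\quad\text{for all }v. \tag{14}
$$

**Step 5: risk.** Let $\mathcal G$ be the intersection of the $O(L)$ high-probability events above. It belongs to $\mathcal F_{T+1}$, and $\mathbb P(\mathcal G^c)\lesssim(\kappa T)^{-2}$.

Put $\omega=\nu_V/\lambda_{\min}(K)$. On $\mathcal G$, (9) and (14) give
$$
(1-\delta)K\preceq K^\sharp\preceq(1+\delta+5\delta\omega)K .
$$
The oracle risk is $R^*=\min_{v_{n+1}=1}v^\top Kv$. By Lemma 1, the ratio $\chi=\hat v^\top K\hat v/R^*$ satisfies both $\chi-1\lesssim\delta^2(1+\omega)^2$ and $\chi\lesssim1+\omega$.

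Before clipping, the risk is $\hat v^\top K\hat v+(\hat v^\top Z\Delta)^2$. By (14), its relative excess is at most
$$
\chi-1+\chi\,\delta^2(1+\omega)\lesssim\delta^2(1+\omega)^2 .
$$
By (8) and Lemma 3(c), the expectation of this quantity on $\mathcal G$ is $\lesssim\delta^2$.

It remains to treat clipping and $\mathcal G^c$. We have $R^*\ge1$ and $\mathbb Ey^4\le9\kappa^2$. Clipping can increase the loss only if $|y|>\kappa\sqrt T$, and the loss is then at most $4y^2$. This contributes at most $36/T$. The event $\mathcal G^c$ contributes at most
$$
2\kappa^2T\,\mathbb P(\mathcal G^c)+6\kappa\,\mathbb P(\mathcal G^c)^{1/2}\lesssim1/T .
$$
Since $1/T\le\varepsilon$, we conclude that $\mathbb E\rho_{T+1}\lessapprox\varepsilon$. ∎

### C.4 Proof of Theorem 4

All constants in this section are universal. We may assume that the learner is deterministic and has finite worst-case risk. The validation rows after the query act as independent randomness and can be ignored.

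**Step 1: the instances.** Fix an integer $r$ with $n/3\le r\le d/2$, and put $d_2=d-r$. Let $c_0\le1/2$ be a small constant. Take $\sigma=1$ and
$$
\theta=(\theta_1,\theta_2)=\big(g/\sqrt r,\ \ Ag+\sqrt{c_0/d}\;g'\big),
$$
where $g\in\mathbb R^r$ and $g'\in\mathbb R^{d_2}$ are independent standard Gaussian vectors. The entries of $A\in\mathbb R^{d_2\times r}$ are drawn independently from the density $\pi_h$ of Appendix B.2, with $h^2=c_0/(rd)$. For every $A$, we have $\mathbb E\|\theta_2\|^2\le2c_0$ and $\operatorname{tr}\Sigma\le2$. Expectations below include $A$.

Let $(X,\mathbf y)$ be the training set of the new task. Split $X=(X_1,X_2)$ and the query $x=(x_1,x_2)$ by coordinates. Put
$$
\bar\theta=\mathbb E[\theta_2\mid A,X,\mathbf y],\qquad f=\mathbb E_x[\hat y\,x_2].
$$
The vector $f$ is a function of the data alone. If $y^*$ is the oracle prediction, then $\mathbb E_x[(y^*-\hat y)x_2]=\bar\theta-f$.

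We have $R^*\le1+x^\top\Sigma x$ and $\mathbb E_x[(1+x^\top\Sigma x)(x^\top u)^2]\le7\|u\|^2$ for every $u$. Cauchy–Schwarz, with $u=(0,\bar\theta-f)$, yields
$$
\mathbb E\|\bar\theta-f\|^2\le7\,\mathbb E\rho_{T+1}. \tag{15}
$$
If $\mathbb E\|f\|^2>8c_0$, the left side is at least $2c_0$ and the theorem follows. Assume from now on that $\mathbb E\|f\|^2\le8c_0$.

**Step 2: correlation with the score.** Let $U_j\in\mathbb R^r$ be the gradient, in row $A_j$, of the log joint density of $A$ and the first $T$ tasks. Let $U_j'$ be the gradient of $\log p(\mathbf y\mid X,A)$ in $A_j$. Put $w=X_1^\top\mathbf y/\sqrt r$.

Given $A$, the vector $U_j$ is independent of the new task, and
$$
\mathbb E[\bar\theta_jw\mid A]=\mathbb E[\theta_{2j}w\mid A]=(n/r)A_j .
$$
The density $\pi_h$ vanishes at its endpoints, so integration by parts gives
$$
\mathbb E[A_j^\top U_j]=-r,\qquad \mathbb E[f_j\,w^\top(U_j+U_j')]=0 .
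$$
The second identity holds because $f_jw$ does not involve $A$. Therefore
$$
\sum_j\mathbb E[(\bar\theta_j-f_j)\,w^\top U_j]=-nd_2+\sum_j\mathbb E[f_j\,w^\top U_j']. \tag{16}
$$

Let $X_{2j}$ be column $j$ of $X_2$, and let $\eta$ be the training noise. The score $U'_j$ is the conditional expectation of the score with $(g,g')$ revealed, which is $(X_{2j}^\top\eta)\,g$. The variable $w^\top g=(X_1\theta_1)^\top\mathbf y$ is a sum of $n$ terms with bounded $L_4$ norms. Also $\|X_{2j}^\top\eta\|_{L_4}\lesssim\sqrt n$. So $\mathbb E(w^\top U_j')^2\le Cn^3$, with $C$ independent of $c_0$.

The last sum in (16) is thus at most $\sqrt{8c_0Cd_2n^3}$ in absolute value. Since $n\le2d_2$, we can fix $c_0$ so that this is at most $nd_2/2$.

**Step 3: size of the score.** Isserlis' formula and $n\le3r$ give
$$
\mathbb E[ww^\top\mid A]=\frac1r\Big(n(1+\operatorname{tr}\Sigma)+\frac{n(n+1)}r\Big)I\preceq\frac{9n}rI .
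$$

The information in an earlier task is controlled by the tensor square of its weight matrix. Let $X$ now be its design, with $K$ and $W$ as in Section 2.2. Let $D$ be the $d\times r$ matrix with blocks $I/\sqrt r$ and $A$, and let $D_i$ be its $i$-th column. Then $\partial K/\partial A_{ji}=2\operatorname{sym}\big(X_{2j}(XD_i)^\top\big)$. The information about $A_{ji}$ is therefore
$$
\tfrac12\big\|K^{-1/2}(\partial K/\partial A_{ji})K^{-1/2}\big\|_F^2\le2\,W_{r+j,r+j}\;D_i^\top WD_i .
$$
The matrix $K$ dominates each of $I$, $(c_0/d)X_{2j}X_{2j}^\top$ and $XDD^\top X^\top$. Hence
$$
W_{r+j,r+j}\le\min\{\|X_{2j}\|^2,\ d/c_0\},\qquad \operatorname{tr}(D^\top WD)\le\min\{r,\ \|XD\|_F^2\}.
$$
We have $\mathbb E\|X_{2j}\|^2=N$ and $\mathbb E[\|X_{2j}\|^2\|XD\|_F^2]\le6N^2$. Adding the prior information $r\pi^2/h^2$ gives
$$
\mathbb E\|U_j\|^2\lesssim r^2d+T\min\{Nr,\ dr,\ N^2\}.
$$
Apply Cauchy–Schwarz to the left side of (16), and use (15):
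$$
\mathbb E\rho_{T+1}\gtrsim\frac{n^2d_2^2}{(n/r)\sum_j\mathbb E\|U_j\|^2}\gtrsim\frac{ndr}{r^2d+T\min\{Nr,\ dr,\ N^2\}} . \tag{17}
$$

**Step 4: choice of $r$.** The choice $r=\lceil n/3\rceil$ is admissible. For it, (17) is at least of order
$$
\min\Big\{1,\ \frac{nd}{T\min\{N,d\}}\Big\}\asymp\min\{1,\varepsilon_1\}.
$$
If $T\le d$, then $\varepsilon\le2\varepsilon_1$ and the proof is complete.

If $T>d$, the choice $r=\min\{\lfloor d/2\rfloor,\lceil N\sqrt{T/d}\,\rceil\}$ is also admissible, and $r^2d\le4TN^2$. Then (17) is at least of order
$$
\frac{ndr}{TN^2}\asymp\frac nN\min\Big\{\sqrt{\frac dT},\ \frac{d^2}{NT}\Big\}.
$$
The larger of the two bounds is at least a constant times $\min\{1,\varepsilon\}$. ∎
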